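\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Zero-Error Tracking of Every Feasible Trajectory from Almost Every
Initial State through Smooth Static Feedback\\[6pt]
\large Unicycles, Jackknife-Free Cars with On-Axle Trailers,\\
and Controllable Driftless Invariant Systems on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorems of Brockett and Liz\'arraga obstruct the design of one regular
feedback that asymptotically tracks all feasible trajectories of a
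nonholonomic vehicle. This paper shows that the failure can be confined to a
set of initial states of measure zero. For the unicycle, and for a car with any
number of on-axle trailers, a single smooth, static, time-invariant velocity
feedback is constructed. Under it, every feasible trajectory whose steering and
hitch angles stay bounded away from $\pm\pi/2$ is stable and attracts almost
every jackknife-free initial state. The reference may stop, creep and reverse
in any manner, and neither excitation nor preview is needed. The same holds for
chained systems and, for the right-invariant error, for all controllable
left-invariant driftless systems on Lie groups. Inputs are unconstrained, and
the exceptional null set depends on the reference. For the unicycle with
acceleration inputs and initial heading error below $\pi/2$, a closed-form law
gives error $O(\sqrt{\log t/t})$ for every reference and almost every initial
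state.

\medskip\noindent
\textbf{Keywords:} nonholonomic systems, trajectory tracking, universal
stabilizers, density functions, mobile robots, trailers.
\end{abstract}

\section{Introduction}

A motion planner for a wheeled vehicle produces trajectories that cruise, slow
down, wait, back up and park. It would be convenient to hand all of them to one
feedback law with a guarantee of zero steady-state error. The available
guarantees instead depend on how the reference behaves over its whole future.

Two theorems explain the difficulty. By Brockett's theorem \cite{Brockett}, a
continuous static feedback cannot asymptotically stabilize a parked vehicle.
Time-varying feedback can \cite{Coron,Samson}, but Liz\'arraga
\cite{Lizarraga} proved, under a mild regularity assumption, that even a
time-varying feedback cannot asymptotically stabilize all feasible
trajectories. Designs therefore give up something. Some require a reference
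that is persistently exciting or comes to rest
\cite{JiangNijmeijer,Wang,Hampsey}. Others accept a residual error, as do the
transverse function approach \cite{MorinSamson} and a recent time-invariant law
for stop-and-reverse maneuvers \cite{Tariq}.

The starting point here is the $\epsilon$-trajectory method of Ferrin, Droge
and Christensen \cite{Ferrin}, which removes the residual error from
Olfati-Saber's look-ahead controller \cite{OlfatiSaber} when the reference
keeps driving forward. That law is smooth, static and time-invariant. Section
\ref{sec:eps} shows that it also has one exceptional heading, determined by the
future of the reference, from which the vehicle does not converge. Such an
exception is usually tolerated, yet the two impossibility theorems do not allow
for it near the reference. This raises the question of how many references one
law can track if each is permitted its own null set of exceptions.

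The main contribution is that, for the standard vehicle models, one law can
track all of them. Theorem \ref{thm:main} treats any bracket-generating
driftless system whose tracking error can be made \emph{neutral}, meaning that
near zero the motion of the reference preserves both the size of the error and
volume. It gives a smooth, static, time-invariant feedback for which zero error
is stable and attracts almost every initial state, along every feasible
reference. Stability and convergence in probability are uniform over the
references. Theorem \ref{thm:models} constructs neutral errors for the
unicycle, for jackknife-free cars with on-axle trailers, for chained systems,
and for left-invariant systems on Lie groups. Theorem \ref{thm:explicit} gives
a closed-form law, with a rate, for the acceleration-controlled unicycle of
\cite{Ferrin} with heading error below $\pi/2$. Throughout, the vehicle may
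reverse and its inputs are not saturated.

For a fixed target point, almost global stabilization by smooth static feedback
is due to Rifford \cite{Rifford}, and Yi, Ortega and Zhang \cite{Yi} give an
explicit law for the nonholonomic integrator. The convergence argument below
uses Rantzer's density functions \cite{Rantzer}, and a density common to all
modes is a known criterion for switched systems \cite{Karabacak}. Transport of
densities under nonholonomic constraints is studied in
\cite{KhesinLee,Elamvazhuthi}. The new step is the construction of one density
and one nested family of invariant balls that serve all references at once.

Section \ref{sec:prelim} introduces the models and tools. Section
\ref{sec:main} builds the feedback and proves the general theorem. Section
\ref{sec:apps} applies it to vehicles and shows two ways in which it cannot be
strengthened. Section \ref{sec:conclusion} concludes.

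\section{Preliminaries}\label{sec:prelim}

This section describes the motion models, locates the exceptional heading of
$\epsilon$-trajectory tracking, and collects the facts about divergence that
are needed later.

\subsection{Kinematic Models}

The general model is
\begin{equation}\label{eq:system}
\dot x=\sum_{j=1}^m u_jX_j(x),\qquad x\in M,\quad u\in\R^m,
\end{equation}
where $M$ is a connected manifold of dimension $n\ge2$. The fields $X_j$ are
smooth ($C^\infty$) and \emph{bracket generating}: together with their iterated
Lie brackets they span every tangent space. A \emph{reference} is any solution
$x_r:[0,\infty)\to M$ of \eqref{eq:system} with a locally integrable input
$u_r$.

The principal example is the vehicle with $d\ge1$ joints,
\begin{equation}\label{eq:vehicle}
\dot p=v\begin{bmatrix}\cos\psi\\ \sin\psi\end{bmatrix},\qquad
\dot\psi=v\kappa_1,\qquad
\dot\kappa_j=v\kappa_{j+1}\ \ (j<d),\qquad
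\dot\kappa_d=\sigma,
\end{equation}
with inputs $(v,\sigma)$. Here $p\in\R^2$ and $\psi\in S^1$ are the position
and heading of the rearmost axle, and $\kappa_1$ is its path curvature. For
$d=1$ this is the Ackermann car, or the extended Dubins model of
\cite{Ferrin,Fraichard} with variable speed. In general it is a car with $d-1$
on-axle trailers that is \emph{jackknife-free}, meaning that its hitch and
steering angles $\beta_1,\dots,\beta_d$ lie in $(-\pi/2,\pi/2)$. Appendix
\ref{app:trailers} recalls the change of variables. The case $d=0$ denotes the
unicycle, which has the same equation for $p$ together with $\dot\psi=\omega$,
and inputs $(v,\omega)$.

The pose error of a vehicle is written $\theta=\psi-\psi_r$ and
$e=R(-\psi_r)(p-p_r)$, where $R(\cdot)$ is a planar rotation. With
$\omega_r=\dot\psi_r$,
\begin{equation}\label{eq:pose}
\dot e_1=\omega_re_2+v\cos\theta-v_r,\qquad
\dot e_2=-\omega_re_1+v\sin\theta .
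\end{equation}

Two further examples are used. The chained system on $\R^n$, $n\ge3$, is
\begin{equation}\label{eq:chained}
\dot x_1=u_1,\qquad \dot x_j=u_1x_{j+1}\ \ (2\le j<n),\qquad \dot x_n=u_2 .
\end{equation}
An invariant system is \eqref{eq:system} with $M$ a Lie group and the $X_j$
left-invariant. For such a system, bracket generation is equivalent to
controllability.

\subsection{Tracking Methods}\label{sec:eps}

The law of \cite{Ferrin} drives the point
$q_\epsilon=p+\epsilon(\cos\psi,\sin\psi)$ of a unicycle to the corresponding
point of the reference. When the two points coincide, the position error is
$2\epsilon|\sin(\theta/2)|$, and equating their lateral velocities gives
$\epsilon\omega=-v_r\sin\theta+\epsilon\omega_r\cos\theta$. This is the bicycle
equation, which is of Riccati type \cite{Bor}. For $\theta\neq0$, the variable
$w=\cot(\theta/2)$ satisfies
\[
\dot w=\frac{v_r}{\epsilon}\,w+\omega_r ,
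\]
and the error tends to zero exactly when $|w|\to\infty$.

Let the reference have bounded curvature $\kappa_r(s)$, where $s$ is arc
length. If it drives forward over an infinite distance, then $|w|\to\infty$
unless
\[
w(0)=-\int_0^\infty e^{-s/\epsilon}\kappa_r(s)\,ds .
\]
If it drives backward, or covers only a finite distance, then every solution
$w$ is bounded. Thus the method already has a reference-dependent null set of
failures, and its real limitation is the class of references.

\subsection{Divergence and Horizontal Fields}

Let $N$ be a manifold with a smooth positive measure $\mu$. Let
$Y_1(z,\lambda),\dots,Y_m(z,\lambda)$ be vector fields on $N$ that depend
smoothly on a parameter $\lambda$ in a manifold $\Lambda$ and are bracket
generating for each $\lambda$. Brackets and divergences are taken in $z$, the
latter with respect to $\mu$. A \emph{horizontal field} is an expression
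$\sum_jc_j(z,\lambda)Y_j$ with smooth coefficients. Supports and convergence of
horizontal fields always refer to these coefficients.

The first lemma says that the nonholonomic constraint places no restriction on
divergence. It is a local form of the nonholonomic Moser theorem
\cite{KhesinLee}, proved by differentiation alone in the spirit of
\cite[\S2.3.8]{Gromov}.

\begin{lemma}\label{lem:horizontal}
For every smooth field $V(z,\lambda)$ on $N$ there is a horizontal field,
supported in the support of $V$, with the same divergence as $V$.
\end{lemma}

\begin{proof}
For vector fields $X,Y$ and a function $f$,
\[
\dv[X,Y]=\dv\big((\dv Y)X-(\dv X)Y\big),\qquad f[X,Y]=[fX,Y]+(Yf)X .
\]
Together these give
\begin{equation}\label{eq:bracket}
\dv\big(f[X,Y]\big)=\dv\big(\dv(fY)\,X-\dv(fX)\,Y\big).
\end{equation}
By bracket generation and a partition of unity on $N\times\Lambda$, the field
$V$ is a locally finite sum of terms $fW$, where $W$ is an iterated bracket of
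the $Y_j$ and $f$ is supported in the support of $V$. Identity
\eqref{eq:bracket} replaces such a term by two terms with shorter brackets,
without changing the divergence or enlarging the support. Induction on the
bracket length finishes the proof.
\end{proof}

\begin{lemma}\label{lem:moser}
Let $A\subset N$ be open and connected. Let $f(z,\lambda)$ be smooth, vanish
for $z$ outside a compact subset of $A$, and have $\int f\,d\mu=0$ for each
$\lambda$. Then $f$ is the divergence of a horizontal field that vanishes for
$z$ outside a compact subset of $A$.
\end{lemma}

\begin{proof}
Without the word ``horizontal'' this is the Poincar\'e lemma with compact
supports, as used in \cite{Moser}. A finite chain of overlapping coordinate
cubes reduces it to one cube, where the field is obtained by iterated
integration. These operations preserve smoothness in $\lambda$. Now apply Lemma
\ref{lem:horizontal}.
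\end{proof}

Positive weights $\gamma_l$ will several times be chosen \emph{small enough} in
the following sense. Given a sequence $f_l$ and countably many seminorms
$\|\cdot\|_i$ that are finite on each $f_l$, require
$\gamma_l\|f_l\|_i\le2^{-l}$ for $i\le l$. Then $\sum_l\gamma_lf_l$ converges
absolutely in every one of the seminorms. This covers $C^\infty$ convergence on
compact sets, and integral bounds that are uniform for $\lambda$ in compact
sets.

\section{Zero-Error Tracking of Every Feasible Trajectory}\label{sec:main}

The feedback has two parts. The part proportional to $u_r$ makes the reference
stir the possible errors like an incompressible fluid. The other part creates
volume at almost every point and lets it drain at zero error. A set of errors
that stayed away from zero would then grow without bound in a region of finite
volume, however it was stirred. Table \ref{tab:variables} lists the notation.

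\begin{table}[t]
\centering
\caption{Notation used in the construction.}\label{tab:variables}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$z\in N$, $o$ & Tracking error and its zero value\\
$\lambda\in\Lambda$ & Part of the reference state that enters the error dynamics\\
$G_i$, $Y_j$ & Fields through which the reference and the correction act\\
$S_k$, $A_k$ & Spheres about $o$ and the regions they separate\\
$J$, $g$ & Flux toward $o$ and its divergence\\
$\rho$, $\nu=\rho\mu$ & Density common to all references, and its measure\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Neutral Errors}

Let $M_r\subset M$ be an open set in which the references lie. Usually
$M_r=M$.

\begin{definition}\label{def:neutral}
A \emph{neutral error} consists of manifolds $N$ and $\Lambda$, a point
$o\in N$, a smooth map $Z:M\times M_r\to N$, a smooth surjection
$\lambda:M_r\to\Lambda$, and a smooth map
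$B:N\times\Lambda\to\R^{m\times m}$ with the following properties.
\begin{enumerate}[label=\roman*)]
\item Each $Z(\cdot,x_r)$ is a diffeomorphism onto $N$ that sends $x_r$ to $o$,
and $B(o,\cdot)=I$.
\item With $z=Z(x,x_r)$, $\lambda=\lambda(x_r)$ and $u=B(z,\lambda)u_r+\delta$,
\begin{equation}\label{eq:error}
\dot z=\sum_{i=1}^m u_{ri}\,G_i(z,\lambda)+\sum_{j=1}^m\delta_j\,Y_j(z,\lambda)
\end{equation}
for smooth fields $G_i$ and $Y_j$.
\item There is a coordinate ball $\{|z|<3\}$ centered at $o$ in which every
$G_i(\cdot,\lambda)$ has zero Euclidean divergence and satisfies
$z\cdot G_i=0$.
\end{enumerate}
\end{definition}

The fields $Y_j(\cdot,\lambda)$ are images of the $X_j$ under a diffeomorphism,
so they are bracket generating. Property iii) holds, for example, when $G_i$ is
linear in $z$ with a skew-symmetric matrix. It demands no decay.

\subsection{Generating the Feedback}\label{sec:law}

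Fix a neutral error. Choose a smooth positive measure $\mu$ on $N$ that is
Lebesgue measure on $\{|z|\le2\}$, and a smooth proper function
$\Phi:N\to[0,\infty)$. Put $N^*=N\setminus\{o\}$ and
\[
S_k=\{|z|=2^{-k}\},\qquad A_0=N\setminus\{|z|\le1\},\qquad
A_{k+1}=\{2^{-k-1}<|z|<2^{-k}\}\qquad(k\ge0).
\]
Each $A_k$ is connected because $n\ge2$. The next lemma gives a flux with
sources almost everywhere that crosses each sphere $S_k$ only inward.

\begin{lemma}\label{lem:flux}
There are a horizontal field $J(z,\lambda)$ on $N^*$ and a smooth function
$g\ge0$ on $N^*$, independent of $\lambda$, such that
\begin{enumerate}[label=\roman*)]
\item $\dv J=g$, and $g>0$ on every $A_k$;
\item $z\cdot J\le0$ on every $S_k$;
\item $\int_{A_0}|d\Phi(J)|\,d\mu$ is bounded for $\lambda$ in any compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a smooth nonnegative function of integral one, compactly supported in some
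$A_k$, a \emph{bump}. Fix a bump $b_k$ in each $A_k$.

The first step is to find a horizontal field $T_k$ with
\begin{equation}\label{eq:gate}
\dv T_k=b_k-b_{k+1},\qquad z\cdot T_k\le0\ \text{ on }S_k,
\end{equation}
which is compactly supported in $A_k\cup S_k\cup A_{k+1}$, locally uniformly in
$\lambda$. These conditions are preserved by a partition of unity in $\lambda$,
so it suffices to work near one value $\lambda_0$. The fields
$Y_j(\cdot,\lambda_0)$ cannot all be tangent to $S_k$, since their brackets
would be tangent too. Hence some $Y=\pm Y_j$ points strictly inward on a small
disc of $S_k$, for all $\lambda$ near $\lambda_0$.

Flowing from this disc along $Y$ gives coordinates $(s,y)$, smooth in
$\lambda$, in which $Y=\partial_s$, the part $s<0$ lies in $A_k$, and the part
$s>0$ lies in $A_{k+1}$. Write $d\mu=\mu_0\,ds\,dy$. Take smooth compactly
supported functions $\chi(s)$, equal to one near $0$, and $f(y)\ge0$, of
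integral one. The field $\chi fY/\mu_0$ points weakly inward on $S_k$. Its
divergence is $\chi'f/\mu_0=f_--f_+$, where $f_-$ and $f_+$ have integral one
and are compactly supported in $A_k$ and $A_{k+1}$, respectively. Adding the
fields that Lemma \ref{lem:moser} provides for $b_k-f_-$ and $f_+-b_{k+1}$
gives \eqref{eq:gate}.

Next choose bumps $g_1,g_2,\dots$ whose positivity sets cover $\bigcup_kA_k$,
with $g_l$ supported in $A_{k(l)}$. Lemma \ref{lem:moser} gives a horizontal
$V_l$, compactly supported in $A_{k(l)}$, with $\dv V_l=g_l-b_{k(l)}$. The sum
\[
J_l=V_l+\sum_{k\ge k(l)}T_k
\]
is locally finite on $N^*$. It has $\dv J_l=g_l$ and satisfies ii) and iii).
Take $J=\sum_l\gamma_lJ_l$ and $g=\sum_l\gamma_lg_l$ with small enough weights
$\gamma_l>0$.
\end{proof}

The flux $J$ is singular at $o$, and the density is chosen to absorb this
singularity. Take a locally finite sequence of smooth, nonnegative, radial
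functions $\tau_l$, compactly supported in $\{0<|z|<3\}$, whose positivity sets
cover $\{0<|z|\le2\}$. Each $\tau_lJ$ is a horizontal field on all of $N$ that
vanishes near $o$. With small enough weights, $\tau=\sum_l\gamma_l'\tau_l$ is
therefore positive on $\{0<|z|\le2\}$, and $\tau J$ extends to a horizontal
field whose coefficients vanish at $o$.

Let $\phi_0,\phi_1,\dots$ be a locally finite partition of unity on $N$ with
compact supports. Choose $\phi_0$ radial, equal to one on $\{|z|\le3/2\}$, and
supported in $\{|z|<2\}$. For $l\ge1$, let $H_{li}$ be the horizontal field
that Lemma \ref{lem:horizontal} assigns to $\phi_lG_i$. Define
\[
\rho=\frac{\phi_0}{\tau}+\sum_{l\ge1}\gamma_l''\phi_l,\qquad
H_i=\sum_{l\ge1}\gamma_l''H_{li},\qquad \nu=\rho\mu ,
\]
with positive weights $\gamma_l''$ to be fixed below. The function $\rho$ is
smooth and positive on $N^*$. The feedback is $u=Bu_r+\delta$, where $\delta$
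is the coefficient vector of the horizontal field
\begin{equation}\label{eq:law}
\sum_j\delta_jY_j=\frac1\rho\Big(J-\sum_iu_{ri}H_i\Big).
\end{equation}
On $\{|z|<3/2\}$ the right side equals $\tau J$. The law is thus smooth
everywhere, including at $o$, and has the form
\begin{equation}\label{eq:form}
u=K_0(z,\lambda)+K_1(z,\lambda)\,u_r,\qquad
K_0(o,\lambda)=0,\quad K_1(o,\lambda)=I .
\end{equation}

Let $F(z,\lambda,u_r)$ be the closed-loop field in \eqref{eq:error}. On $N^*$,
\[
\rho F=J+\sum_iu_{ri}\Big(\frac{\phi_0}{\tau}G_i
+\sum_{l\ge1}\gamma_l''(\phi_lG_i-H_{li})\Big).
\]
The field $(\phi_0/\tau)G_i$ is divergence free, because $\phi_0/\tau$ is
radial and $G_i$ is divergence free and tangent to the spheres. Each
$\phi_lG_i-H_{li}$ is divergence free by construction. Therefore
\begin{equation}\label{eq:key}
\dv(\rho F)=g\qquad\text{for all }\lambda\text{ and }u_r .
\end{equation}
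Finally, take the weights $\gamma_l''$ small enough that
\begin{equation}\label{eq:finite}
\nu(A_0)<\infty,\qquad
\int_{A_0}|d\Phi(F)|\,d\nu\le C_{\mathcal K}(1+|u_r|)
\quad\text{for }\lambda\text{ in any compact }\mathcal K\subset\Lambda .
\end{equation}

\subsection{Stability and Convergence}

Neither $\rho$ nor $g$ depends on the reference. This is the source of the
uniformity in the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:system} be bracket generating and have a neutral error. Then the
smooth, static, time-invariant feedback \eqref{eq:law} has the following
properties.
\begin{enumerate}[label=\roman*)]
\item Each ball $\{|z|\le2^{-k}\}$, $k\ge0$, is forward invariant for every
reference in $M_r$. Hence $o$ is stable, uniformly over the references.
\item For every reference in $M_r$ and almost every $x(0)\in M$, the solution
exists for all $t\ge0$ and $z(t)\to o$.
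\item Let $z(0)$ have any absolutely continuous distribution. For each $k$ and
$\gamma>0$ there is a time $T$, the same for all references in $M_r$, such that
$|z(t)|\le2^{-k}$ for all $t\ge T$ with probability at least $1-\gamma$.
\item For $|z|\le1$ and $\lambda$ in a compact set,
$|u-u_r|\le C|z|(1+|u_r|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part iv) follows from \eqref{eq:form}. For i), on $\{|z|<3/2\}$ one has
$\frac{d}{dt}|z|^2=2z\cdot\tau J$. The right side is smooth in $(z,\lambda)$
and nonpositive on $S_k$. On a bounded time interval it is therefore at most
$C(|z|^2-4^{-k})$ just outside $S_k$. Gronwall's inequality shows that no
solution leaves the ball. In particular, a solution that reaches the ball
exists for all later times.

Now fix $k$ and a reference, and put $U=N\setminus\{|z|\le2^{-k}\}$. By
\eqref{eq:finite}, $\nu(U)<\infty$. Let $E_t$ be the open set of initial errors
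whose solutions exist and remain in $U$ on $[0,t]$. The flow
$\varphi_t:E_t\to U$ is a diffeomorphism onto its image. By Liouville's formula
and \eqref{eq:key}, its Jacobian with respect to $\nu$ is
\begin{equation}\label{eq:jacobian}
\exp\int_0^tq(\varphi_s(z))\,ds\ \ge1,\qquad q=g/\rho .
\end{equation}

\emph{Existence.} By \eqref{eq:jacobian} and a change of variables, for every
$T$,
\[
\int_0^T\!\!\int_{E_t}\Big|\frac{d}{dt}\Phi(\varphi_t(z))\Big|\,d\nu\,dt
\le\int_0^T\!\!\int_U|d\Phi(F)|\,d\nu\,dt .
\]
The right side is finite by \eqref{eq:finite}, since $u_r$ is locally
integrable and $U\setminus A_0$ is relatively compact in $N^*$. So for almost
every initial error, $\Phi$ stays bounded along the solution as long as it is
in $U$ and $t\le T$. As $\Phi$ is proper, almost no solution escapes in finite
time.

\emph{Convergence.} Let $a>0$. Since $q>0$ almost everywhere and
$\nu(U)<\infty$, there is $c>0$ with $\nu(U\cap\{q<c\})\le a/2$. Every
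measurable $E\subset U$ with $\nu(E)\ge a$ then has $\int_Eq\,d\nu\ge ca/2$.
Suppose $\nu(E_T)\ge a$. By \eqref{eq:jacobian}, $\nu(\varphi_t(E_T))\ge a$ for
all $t\le T$, and
\[
\nu(U)\ge\nu(\varphi_T(E_T))
=\nu(E_T)+\int_0^T\!\!\int_{\varphi_t(E_T)}q\,d\nu\,dt\ge\frac{caT}{2}.
\]
Consequently
\begin{equation}\label{eq:uniform}
\nu(E_T)<a\qquad\text{whenever}\qquad T>\frac{2\nu(U)}{ca},
\end{equation}
and this threshold does not involve the reference.

In particular $\bigcap_TE_T$ is null. Almost every solution thus enters
$\{|z|\le2^{-k}\}$, and it stays there by i). Taking all $k$ proves ii),
because $Z(\cdot,x_r(0))$ is a diffeomorphism. For iii), choose $a$ so that
subsets of $U$ of $\nu$-measure less than $a$ have probability less than
$\gamma$, and apply \eqref{eq:uniform}.
\end{proof}

\section{Tracking for Wheeled Vehicles}\label{sec:apps}

This section verifies the hypothesis of Theorem \ref{thm:main} for the models
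of Section \ref{sec:prelim}, gives a closed-form law for the unicycle, and
examines the limits of the result.

\subsection{Cars, Trailers and Invariant Systems}

\begin{theorem}\label{thm:models}
Each of the following systems has a neutral error, so Theorem \ref{thm:main}
applies to it.
\begin{enumerate}[label=\roman*)]
\item The vehicle with any number $d\ge0$ of joints, with $M_r=M$ and
$\lambda=(\kappa_{r1},\dots,\kappa_{rd})$. Here $z\to o$ implies $p-p_r\to0$
and $\psi-\psi_r\to0$. If the reference joint angles stay bounded away from
$\pm\pi/2$, then near $o$ the norm $|z|$ is comparable to the full error in
position, heading and joint angles.
\item The same vehicle with joint limits, $M=\{|\beta_j|<\bar\beta\}$ and
$M_r=\{|\beta_j|<\bar\beta_r\}$, for any $0<\bar\beta_r<\bar\beta\le\pi/2$.
\item The chained system \eqref{eq:chained}, with $M_r=M$ and with $z$ a fixed
invertible linear function of $x-x_r$.
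\item Any controllable left-invariant system \eqref{eq:system} on a connected
Lie group, with $M_r=M$ and $z=xx_r^{-1}$.
\end{enumerate}
\end{theorem}

The recursion used for i) and iii) adapts Samson's skew-symmetric chained form
\cite{Samson}. The error in iv) is the spatial group error, used for example in
\cite{Hampsey}.

\begin{proof}
i) Let $\chi:S^1\to[0,1]$ be smooth, supported in $\{|\theta|<\pi/2\}$, and
equal to one for $|\theta|\le\arctan3$. For $|\theta|<\pi/2$ put
$\zeta_1=e_1$, $\zeta_2=e_2$ and $\zeta_3=\tan\theta$. The first row of $B$ is
given by $v=(\chi\sec\theta+1-\chi)v_r$. Where $\chi=1$ and $\delta=0$,
equation \eqref{eq:pose} becomes
\begin{equation}\label{eq:skew1}
\dot\zeta_1=\omega_r\zeta_2,\qquad \dot\zeta_2=-\omega_r\zeta_1+v_r\zeta_3 .
\end{equation}

For $d=0$, take $z=(e,\theta)$, let $\Lambda$ be a point, and complete $B$ by
$\omega=\omega_r-\chi v_re_2\cos^2\theta$. Then $\dot\zeta_3=-v_r\zeta_2$ where
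$\chi=1$. The dynamics on $\{|\zeta|<3\}$ are skew-symmetric, as required.

For $d\ge1$, one has $n=d+3$ and $\omega_r=v_r\lambda_1$. On functions of
$(e,\theta,\kappa,\lambda)$ with $|\theta|<\pi/2$, define a derivation $D$ by
\begin{gather*}
De_1=\lambda_1e_2,\qquad De_2=-\lambda_1e_1+\tan\theta,\qquad
D\theta=\kappa_1\sec\theta-\lambda_1,\\
D\kappa_j=\kappa_{j+1}\sec\theta,\quad D\lambda_j=\lambda_{j+1}\quad(j<d),
\qquad D\kappa_d=D\lambda_d=0 .
\end{gather*}
When $v=v_r\sec\theta$, any function $f$ that does not involve $\kappa_d$ or
$\lambda_d$ satisfies $\dot f=v_rDf$. Define
\begin{equation}\label{eq:recursion}
\zeta_{j+1}=D\zeta_j+\zeta_{j-1},\qquad 3\le j<n .
\end{equation}
Induction shows that, for $1\le j\le d$ and some smooth functions $f_j$,
\begin{equation}\label{eq:triangular}
\zeta_{j+3}=(\sec\theta)^{j+2}\kappa_j
+f_j(e,\theta,\kappa_1,\dots,\kappa_{j-1},\lambda_1,\dots,\lambda_j).
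\end{equation}
The derivation $D$ is tangent to $\{e=0,\ \theta=0,\ \kappa=\lambda\}$, so all
$\zeta_j$ vanish when $x=x_r$. Set
\[
z=(e,\theta,z_4,\dots,z_n)\in N=\R^2\times S^1\times\R^d,\qquad
z_{j+3}=\chi\zeta_{j+3}+(1-\chi)\kappa_j .
\]
By \eqref{eq:triangular}, $z_{j+3}$ is affine in $\kappa_j$ with positive slope
and does not involve $\kappa_{j+1},\dots,\kappa_d$. Hence $x\mapsto z$ is a
diffeomorphism onto $N$ for each $x_r$. For the same reason, the equation
\[
\dot z_n=-\chi v_r\zeta_{n-1}
\]
determines $\sigma$ uniquely as a linear function of $(v_r,\sigma_r)$. This is
the second row of $B$. At $x=x_r$ the input $u=u_r$ satisfies both rows, so
$B(o,\lambda)=I$.

The rates of $(e,\theta,\kappa,\lambda)$ depend only on these variables and,
linearly, on the inputs. This gives \eqref{eq:error}. Use
$(e,\tan\theta,z_4,\dots,z_n)$ as coordinates near $o$. On the ball of radius
$3$ they equal $\zeta$, and for $\delta=0$ they obey \eqref{eq:skew1} together
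with
\begin{equation}\label{eq:skew2}
\dot\zeta_j=v_r(\zeta_{j+1}-\zeta_{j-1})\quad(3\le j<n),\qquad
\dot\zeta_n=-v_r\zeta_{n-1}.
\end{equation}
This system is skew-symmetric, so the error is neutral. The maps
$(e,\theta,\kappa-\lambda)\mapsto\zeta$ are local diffeomorphisms that fix the
origin and depend smoothly on $\lambda$. This gives the comparison of norms for
$\lambda$ in a compact set.

ii) Choose $\beta'\in(\bar\beta_r,\bar\beta)$. Let $h$ apply to each joint
angle a diffeomorphism $(-\bar\beta,\bar\beta)\to(-\pi/2,\pi/2)$ that is the
identity on $[-\beta',\beta']$. Use the error $Z(h(x),x_r)$ and the matrix $B$
from i). Properties i) and ii) of Definition \ref{def:neutral} persist. Since
$\lambda(M_r)$ is bounded, there is $r_0\in(0,3)$ such that $|z|<r_0$ forces
$|\beta_j|<\beta'$ for all $j$. On that ball the error dynamics are unchanged,
and rescaling the coordinates by $3/r_0$ gives property iii).

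iii) Put $e=x-x_r$, $\lambda=x_r$ and $u_1=u_{r1}$. Then $\dot e_1=0$ and
$\dot e_j=u_{r1}e_{j+1}$ for $2\le j<n$. Let $De_j=e_{j+1}$ for these $j$, set
$\zeta_j=e_j$ for $j\le3$, and apply \eqref{eq:recursion}. The map
$e\mapsto z=\zeta$ is linear and triangular with unit diagonal. Choose $u_2$ so
that $\dot\zeta_n=-u_{r1}\zeta_{n-1}$. Then \eqref{eq:skew1} and
\eqref{eq:skew2} hold with $\omega_r=0$ and $v_r=u_{r1}$.

iv) Take $\lambda=x_r$ and $B=I$. Regarding the $X_j$ as elements of the Lie
algebra, $\dot z=z\,\mathrm{Ad}_{x_r}\sum_j\delta_jX_j$. Thus $G_i=0$.
\end{proof}

For $d=1$, one law therefore tracks every continuous curvature path
\cite{Fraichard} under every time indexing, including indexings with stops and
reversals, from almost every initial state. In case ii) the solutions that
exist for all time stay in $M$, so almost every solution respects the joint
limits. In case iv) convergence holds in any right-invariant metric, and in any
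Riemannian metric when $x_r$ stays in a compact set.

The Ackermann model of \cite{Ferrin} has the acceleration $a=\dot v$ as an
input. It is covered by a continuous law, with no singularity at $v=0$.

\begin{corollary}\label{cor:acceleration}
Consider \eqref{eq:vehicle} with $d\ge1$ and inputs $(a,\sigma)$. Let $v^*$ be
the speed commanded by the law of Theorem \ref{thm:models} i), and put
$\eta=v-v^*$. There is a continuous static feedback for which
$(z,\eta)=(o,0)$ is uniformly stable and, for every reference with locally
integrable $(a_r,\sigma_r)$, attracts almost every initial state.
\end{corollary}

\begin{proof}
In the construction above, $\sigma_r$ does not move $z$. So $G_2=0$ and
$H_2=0$, and $v^*$ depends only on $(z,\lambda,v_r)$. Keep the steering command
unchanged. Then $\dot z=F+\eta Y_1$ is a smooth function of
$(z,\lambda,v_r,\eta)$. Fix a complete Riemannian metric on $N$ and choose $a$
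so that
\[
\dot\eta=-(1+\|\dot z\|^2)\sgn(\eta)\,|\eta|^{1/2}.
\]
While $\eta\ne0$, the quantity $w=|\eta|^{1/2}$ satisfies
$\dot w=-\frac12(1+\|\dot z\|^2)\le-\max(\frac12,\|\dot z\|)$. So $\eta$
reaches zero within time $2w(0)$, during which $z$ travels a distance at most
$w(0)$. Afterwards $\eta$ stays zero, and Theorem \ref{thm:main} i) gives
uniform stability.

For each sign of $\eta(0)$, continue the equation for $w$ to negative values,
with $\eta=\pm\max(w,0)^2$. The system in $(z,w)$ is $C^1$ in the state, so its
flow maps pull null sets back to null sets. Every solution exists up to some
rational time $T$ with $w(T)<0$. If it then fails to converge, $z(T)$ lies in
the null set that Theorem \ref{thm:main} ii) assigns to $x_r(T+\cdot)$. The
failures thus lie in a countable union of null sets.
\end{proof}

\subsection{A Closed-Form Law for the Unicycle}

For $|\theta|<\pi/2$, let $z=(e_1,e_2,\tan\theta)$ and define $\delta$ by
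\begin{equation}\label{eq:inputs}
v=\frac{v_r+\delta_1}{\cos\theta},\qquad
\omega=\omega_r+(\delta_2-v_rz_2)\cos^2\theta .
\end{equation}
With velocity inputs, the law is $\delta=\delta^*(z)$, where
\begin{equation}\label{eq:explicit}
\delta_1^*=-|z|^2z_1-3z_2z_3,\qquad
\delta_2^*=|z|^2(z_1z_2-z_3)+3z_2(z_1+z_2z_3).
\end{equation}
With acceleration inputs $(a,\alpha)=(\dot v,\dot\omega)$, put
$\eta=\delta-\delta^*(z)$ and choose $(a,\alpha)$ so that $\dot\eta=-\eta$.
Since $(v,\omega)\mapsto\eta$ is affine and invertible, this defines an
analytic static feedback of the two vehicle states and $(a_r,\alpha_r)$.

\begin{theorem}\label{thm:explicit}
Apply this law to the unicycle with acceleration inputs and
$|\theta(0)|<\pi/2$, along any reference with locally integrable
$(a_r,\alpha_r)$.
\begin{enumerate}[label=\roman*)]
\item Every solution exists for all $t\ge0$ with $|\theta|<\pi/2$, and
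$(z,\eta)=0$ is uniformly stable.
\item For each $R\ge1$ there is a constant $C$, independent of the reference,
such that for $|\eta(0)|\le R$, $0<\varepsilon\le1/2$ and $t\ge0$,
\[
\operatorname{vol}\Big\{z(0):\ |z(0)|\le R,\ \sup_{s\ge t}|z(s)|>2\varepsilon\Big\}
\le C\varepsilon^{-C}e^{-\varepsilon^2t}.
\]
\item For almost every initial state, $|z(t)|=O\big(\sqrt{\log t/t}\big)$.
\end{enumerate}
The same holds for velocity inputs, with $\eta\equiv0$.
\end{theorem}

\begin{proof}
Write $r=|z|$. By \eqref{eq:pose} and \eqref{eq:inputs}, the closed-loop field
for $z$ is
\[
F=\omega_r(z_2,-z_1,0)+v_r(0,z_3,-z_2)+r^2P+3Q+W,
\]
where $W=(\eta_1,\ \eta_1z_3,\ \eta_2)$ and
\[
P=(-z_1,\ -z_1z_3,\ z_1z_2-z_3),\qquad
Q=(-z_2z_3,\ -z_2z_3^2,\ z_1z_2+z_2^2z_3).
\]
The first two terms of $F$ are rotations. Direct calculation gives
\begin{align*}
z\cdot P&=-z_1^2-z_3^2, & z\cdot Q&=0, & |z\cdot W|&\le|\eta|\,r(1+r),\\
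\dv P&=-2, & \dv Q&=z_2^2-z_3^2, & \dv W&=0 .
\end{align*}
Hence $\dot r\le|\eta|(1+r)$. Since $\int_s^\infty|\eta|=|\eta(s)|$,
\begin{equation}\label{eq:growth}
1+r(t)\le(1+r(s))\,e^{|\eta(s)|},\qquad t\ge s,
\end{equation}
which proves i). The divergence of $F$ with respect to $d\nu=r^{-8}dz$ is
\begin{equation}\label{eq:explicitdiv}
r^8\dv(r^{-8}F)=4z_1^2+z_2^2+z_3^2-\frac{8\,z\cdot W}{r^2}
\ \ge\ r^2-8|\eta|\Big(1+\frac1r\Big).
\end{equation}

For ii), fix $\eta(0)$, call the set in the statement $E$, and let
$t_0=\log(4R/\varepsilon)$. For $t<t_0$ the bound holds once $C$ is large, so
assume $t\ge t_0$. For $s\ge t_0$ one has $|\eta(s)|\le\varepsilon/4$. If
$r(s)\le\varepsilon$ at such a time, \eqref{eq:growth} gives
$r\le2\varepsilon$ from then on. Solutions from $E$ therefore have
$r>\varepsilon$ on $[t_0,t]$. Over this interval the last term of
\eqref{eq:explicitdiv} has integral at most $2(1+\varepsilon)\le3$ in absolute
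value. Liouville's formula yields
\[
\nu(\varphi_{t_0}(E))\le e^{3-\varepsilon^2(t-t_0)}\,\nu\{r>\varepsilon\}
=\frac{4\pi}{5}\,\varepsilon^{-5}e^{3-\varepsilon^2(t-t_0)} .
\]
By \eqref{eq:growth}, these solutions stay in the ball of radius
$R'=(1+R)e^R$. On that ball the Euclidean divergence $\dv F=\dv(r^2P+3Q)$ is at
least $-C'$, with $C'$ depending only on $R$. So
$\operatorname{vol}(E)\le e^{C't_0}(R')^8\nu(\varphi_{t_0}(E))$, which proves
ii).

For iii), apply ii) at large integer times $t=j$ with
$\varepsilon^2=(C+2)\log j/j$. The bounds are summable, and the Borel--Cantelli
lemma gives the rate for almost every $z(0)$ with $|z(0)|\le R$. Let
$R\to\infty$ and apply Fubini's theorem in $\eta(0)$.
\end{proof}

The mechanism is visible in this example. When the reference is parked, the
purely sideways errors $z=(0,z_2,0)$ are equilibria. The field $Q$ makes the
nonzero ones unstable without ever increasing $|z|$. The reference can only
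rotate the error space, so it cannot gather a set of positive volume onto this
line.

\subsection{Limits of the Result}

By Brockett's theorem, the exceptional set of a parked unicycle cannot be
empty. The next statement, an elementary relative of the obstruction in
\cite{Lizarraga}, shows that no single null set serves all references. The
guarantees above thus concern references that do not react to the vehicle, such
as those planned in advance.

\begin{proposition}
Let $u=K_0(z)+K_1(z)u_r$ be any smooth law for the unicycle, where
$z=(e,\theta)$ and $K_1(0)=I$, for which $z=0$ is stable uniformly over the
references. Then for every sufficiently small initial error outside a
hypersurface, there is a smooth reference with bounded inputs along which
$p-p_r$ does not tend to zero.
\end{proposition}

\begin{proof}
Generate the reference by $u_r=-(I+K_1(z))^{-1}K_0(z)$. By uniform stability,
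$z$ stays in a compact neighborhood of $0$ on which this is defined. Then
$u=-u_r$, so $\psi+\psi_r$ is constant. Rotate the axes so that
$\psi=-\psi_r$. The second component of $p-p_r$ has derivative
$v\sin\psi-v_r\sin\psi_r=0$, and it is initially nonzero outside a
hypersurface.
\end{proof}

Bracket generation alone does not suffice in Theorem \ref{thm:main}. The
example is a rigid curve in the sense of \cite{BryantHsu}.

\begin{proposition}
For the bracket-generating system $\dot x_1=u_1$, $\dot x_2=u_2$,
$\dot x_3=x_2^2u_1$ on $S^1\times\R^2$, no continuous static feedback
$u=K(x,x_r,u_r)$ makes the reference $x_r(t)=(t,0,0)$ both stable and
attractive from almost every nearby state.
\end{proposition}

\begin{proof}
Stability forces the reference to be a closed-loop solution, so $u_1=1$ when
$x=x_r$. By continuity and the compactness of $S^1$, $u_1>0$ whenever $x$ is
close enough to $x_r$. Along solutions that start close, $x_3$ is then
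nondecreasing. None of those with $x_3(0)>0$ converges.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a bracket-generating driftless system with a neutral error, one smooth
static feedback stabilizes all feasible trajectories and tracks each with zero
steady-state error from almost every initial state. This covers the unicycle,
jackknife-free cars with on-axle trailers, chained systems, and controllable
invariant systems on Lie groups. For these models, assumptions on the excitation
of the reference can be traded for a null set of initial states. The general
construction gives uniform convergence in probability but no explicit rate, and
the rate proved for the closed-form unicycle law is only algebraic. Input
saturation and persistent measurement noise are not treated.

\appendix
\section{Curvature Coordinates for a Car with Trailers}\label{app:trailers}

This appendix recalls from \cite{Rouchon,Sordalen} why \eqref{eq:vehicle}
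describes a car with trailers. Number the axles $0,\dots,d$ from the rear, so
that axle $d$ carries the steered wheels. Let $\psi_j$ and $v_j$ be their
headings and speeds, let $L_j$ be the distance between axles $j-1$ and $j$, and
put $\beta_j=\psi_j-\psi_{j-1}$. Rolling without slipping gives
\[
v_{j-1}=v_j\cos\beta_j,\qquad \dot\psi_{j-1}=\frac{v_{j-1}}{L_j}\tan\beta_j .
\]
Thus $\kappa_1=\tan\beta_1/L_1$, and with $v=v_0$,
\[
\dot\beta_j=v\left(\frac{\tan\beta_{j+1}}{L_{j+1}\prod_{i\le j}\cos\beta_i}
-\frac{\tan\beta_j}{L_j\prod_{i<j}\cos\beta_i}\right),\qquad j<d .
\]
Define $\kappa_{j+1}$ by $\dot\kappa_j=v\kappa_{j+1}$. By induction,
$\kappa_j=c_j\tan\beta_j+c_j'$, where $c_j>0$ and $c_j'$ are smooth functions
of $\beta_1,\dots,\beta_{j-1}$. So $\beta\mapsto\kappa$ is a diffeomorphism
from $(-\pi/2,\pi/2)^d$ onto $\R^d$, and $(v,\sigma)$ is related to the driving
speed and steering rate by a smooth invertible matrix.

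The model is bracket generating. Repeated brackets of $\partial_{\kappa_d}$
with the driving field give, up to sign,
$\partial_{\kappa_{d-1}},\dots,\partial_{\kappa_1}$, then $\partial_\psi$, and
finally the sideways direction $(-\sin\psi,\cos\psi)$.

\end{document}
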